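# The Exact First-Order Sample Complexity of Multi-Stage Active Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Decision-Maker (DM) must identify one of $H$ simple hypotheses using finitely many actions. The sample distributions are known and have finite divergences, and every pair of hypotheses is separated by some action. The DM works in stages, each applying a single action, and may use at most $s$ stages on every sample path. For every fixed instance and every budget $s$ that permits vanishing error, we show that the least mean number of samples at error probability $\delta$ is $(V_s+o(1))\log(1/\delta)$. Here $V_s$ is the value of an explicit optimization over weighted trees. A deterministic elimination algorithm attains this value.

With $2H-2$ stages, the algorithm meets Chernoff's lower bound for unrestricted strategies under every hypothesis, to first order. With one stage fewer, the best strategy can be worse by an arbitrarily large factor. For the search for a single anomaly under a uniform prior and an ordering of the two divergences, we compute the whole trade-off in closed form.

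## I. Introduction

In many detection systems, changing the source of the data is harder than drawing one more sample from it. An instrument must be recalibrated, or a monitor must be moved. Such systems operate in a limited number of stages, each devoted to one action. This paper determines how many samples that limit costs.

Sequential testing began with Wald's test for two hypotheses [1], which Armitage extended to several [2]. Chernoff [3] allowed the DM to choose actions and found the optimal coefficient of $\log(1/\delta)$ in the mean sample size. His assumptions were later relaxed in [4], [5]. Recently, Lin et al. [6] combined hypothesis elimination with Track-and-Stop and attained Chernoff's coefficient with a remainder of order $\sqrt{\log(1/\delta)\log\log(1/\delta)}$. These policies may change the action after every sample.

Vaidhiyan and Sundaresan [7] and Lambez and Cohen [8] add an expected switching cost to the objective, but do not cap the number of switches. Hard caps have been studied for regret minimization in bandits [9].

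Multi-stage elimination does provide a cap. Gan, Jia, and Li [10] follow a greedy decision tree and repeat each action until its outcome is reliable. The work closest to ours is that of Vershinin, Cohen, and Gurewitz [11], who run an Armitage test among clusters of hypotheses in each of at most $H-1$ stages. Their main theorem evaluates the mean length of each stage and bounds the mean total by
$$\max_a\frac{H}{\varepsilon_a}\log\frac H\delta,$$
where $\varepsilon_a$ is the clustering radius of action $a$. Their sequel [12] gives further elimination rules and shows that optimizing the action sequence for such rules is NP-hard. These results concern particular algorithms. They leave open the best performance possible with a given number of stages, and whether a bounded number of stages can reach Chernoff's bound.

We answer both questions. For every feasible budget $s$, we find the optimal coefficient $V_s$, with a converse that covers all $s$-stage strategies, including randomized ones. At $s=H-1$, this replaces the bound of [11] by the best possible one. We then show that $V_s$ equals Chernoff's coefficient for all $s\ge 2H-2$, regardless of the number of actions. This threshold is sharp for every $H\ge2$.

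The guiding observation is that guessing the outcome of an action takes few samples, whereas discarding a hypothesis takes order $\log(1/\delta)$. The DM therefore benefits from leaving a stage early, even with nothing discarded. It can afford to do so exactly when the remaining stages would still suffice if the guess proved wrong.

Guessing first and verifying afterwards is an idea of Kiefer and Sacks [13]. The use of noiseless decision trees, and the greedy rule in our construction, follow [10]. Our contributions are the exact condition for postponing elimination, its converse, and the sharp stage count. All sample-size results are asymptotic in $\delta$ for a fixed instance.

## II. System Model

### A. Notation

Logarithms are natural, and $x^+=\max\{x,0\}$. Probability and expectation under hypothesis $i$ are $\mathbb P_i$ and $\mathbb E_i$. For $\delta\in(0,1)$, put $\lambda=\log(1/\delta)$ and $\gamma=\log(H/\delta)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$ with everything else fixed.

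### B. Model

The hypothesis set $\mathcal H$ has $H\ge2$ elements, with prior probabilities $\pi_i\ge\pi_{\min}>0$. The action set $\mathcal A$ is finite. Under hypothesis $i$, action $a$ produces a fresh independent sample with known density $f_{a,i}$. Let $D_a(i,j)=\mathcal D_{KL}(f_{a,i}\Vert f_{a,j})$. We assume:

- **(A1) Finiteness.** Every $D_a(i,j)$ is finite.
- **(A2) Validity.** For all $i\ne j$, some action has $D_a(i,j)>0$.

Both are implied by the assumptions of [11]. Let $\alpha$ be the smallest positive $D_a(i,j)$. Let $L_{ij}$ be the Log-Likelihood Ratio (LLR) of $i$ against $j$, accumulated over all samples so far.

The *clusters* of action $a$ are the classes of hypotheses that have the same distribution under $a$. The cluster containing $i$ is $C_a(i)$. An action *splits* a set if the set meets at least two of its clusters.

A *decision tree* for $U\subseteq\mathcal H$ has actions at its internal nodes, branches on their clusters, and sends distinct elements of $U$ to distinct leaves. Let $h(U)$ be the least depth of such a tree. The function $h$ is monotone. Repeatedly choosing any splitting action shows that $h(U)\le(|U|-1)^+$.

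A strategy chooses actions adaptively, possibly at random, stops after $N$ samples, and declares a hypothesis. Its prior-averaged error probability is $p_e$. It is an *$s$-stage strategy* if it changes its action at most $s-1$ times on every sample path. Stage lengths may depend on the data. Our object of study is
$$N_s^*(\delta)=\inf\Big\{\sum_i\pi_i\mathbb E_i[N]:\ s\text{-stage strategies with }p_e\le\delta\Big\}.$$
We assume $s\ge h(\mathcal H)$, since otherwise $p_e\ge\pi_{\min}$ (Appendix A).

The benchmark without a stage limit is
$$T_i=\min\Big\{\sum_a t_a:\ t\ge0,\ \ \sum_a t_aD_a(i,j)\ge1\ \text{ for all }j\ne i\Big\}.\tag{1}$$
Chernoff's bound [3] states that every family of strategies with $p_e\le\delta$ satisfies
$$\mathbb E_i[N]\ge(T_i-o(1))\lambda\quad\text{for every }i.\tag{2}$$
Under (A1), this follows from [14, Lemma 1] applied to the event that $i$ is declared. That lemma gives $\sum_a\mathbb E_i[N_a]D_a(i,j)\ge(1-o(1))\lambda$ for $j\neq i$, where $N_a$ counts the uses of action $a$.

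## III. Sample Acquisition Policy

The policy has two parts. A plan, computed in advance, fixes the actions and their nominal durations. An online algorithm follows the plan and falls back on a decision tree if the data contradict it.

### A. Preprocessing Step: Safe Plans

A *plan* is a finite rooted tree with nonnegative edge weights. Each node $v$ carries a nonempty set $S_v$, and the root carries $\mathcal H$. An internal node also carries an action $a_v$. It has one child for each cluster $C$ of $a_v$ that meets $S_v$, and that child carries $S_v\cap C$. A node may have a single child.

The nodes whose sets contain $i$ form the *branch* of $i$. Let $a_r^i$ and $t_r^i$ be the $r$-th action and weight on this branch, with $t_r^i=0$ beyond its leaf. The *cost* of $i$ is $c_i=\sum_rt_r^i$.

The *alive set* of a node $v$ at depth $r$ is
$$A_v=\Big\{j\in\mathcal H:\ \sum_{l\le r}t_l^iD_{a_l^i}(i,j)<1\Big\},\qquad i\in S_v.$$
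It does not depend on the choice of $i\in S_v$, and it contains $S_v$. Informally, $S_v$ is the current guess, while $A_v$ holds the hypotheses that cannot yet be discarded. If $w$ is the child of $v$ for cluster $C$, then
$$A_v\cap C\subseteq A_w\subseteq A_v.\tag{3}$$

**Definition 1.** A plan is *$s$-safe* if:

- **(S1)** $|A_v|=1$ at every leaf $v$.
- **(S2)** $r+h(A_v\cap C)\le s$ for every internal node $v$ at depth $r-1$ and every cluster $C$ of $a_v$, including the clusters that miss $S_v$.

Define
$$V_s=\min\Big\{\sum_i\pi_ic_i:\ s\text{-safe plans}\Big\}.\tag{4}$$
An optimal decision tree for $\mathcal H$ with all weights $1/\alpha$ is $s$-safe, so the feasible set is nonempty. A safe plan has depth at most $s$, truncating its weights at $1/\alpha$ changes no alive set, and safety is preserved under limits of the weights. Hence the minimum may be taken over a compact set and is attained. By (S1), every safe plan has $c_i\ge T_i$.

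### B. Multi-Stage Algorithm

The algorithm maintains a set $\mathcal U$ of survivors, initially $\mathcal H$. After every sample, it permanently discards each $j$ with $L_{kj}\ge\gamma$ for some $k\in\mathcal H$, whether or not $k$ survives. If $\mathcal U$ becomes empty, it stops and declares a fixed hypothesis. Ties are broken in a fixed order.

**Algorithm 1.** The input is an $s$-safe plan and $\delta$. Start with $v$ at the root.

1. While $v$ is internal, perform one stage with action $a_v$:
   - *Pilot.* Take $\lceil\sqrt\gamma\rceil$ samples. Let $w$ be the child whose cluster gives these samples the largest likelihood.
   - *Planned samples.* Take $\lceil t\gamma\rceil$ more samples, where $t$ is the weight of the edge $vw$.
   - *Top-up.* Keep sampling, if necessary, until $\mathcal U\subseteq A_w$ or $\mathcal U$ lies in one cluster $C$ of $a_v$.
   - If $\mathcal U\subseteq A_w$, set $v\gets w$. Otherwise go to Step 3.
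2. Declare the remaining survivor and stop.
3. *Recovery.* Let $r$ be the number of stages performed. Follow a decision tree for $A_v\cap C$ of depth at most $s-r$. At each node, sample its action until $\mathcal U$ lies in one cluster, and take that branch. At the leaf, declare the remaining survivor.

## IV. Analysis

Our main result evaluates every stage of Algorithm 1 and shows that no strategy with the same budget is better to first order.

**Theorem 1.** Assume (A1) and (A2), and fix $s\ge h(\mathcal H)$.

**(i)** With any $s$-safe plan, Algorithm 1 is an $s$-stage strategy whose error probability is at most $\delta$ under every hypothesis. The length $\tau_r$ of its $r$-th stage and the total $N$ satisfy
$$\mathbb E_i[\tau_r]=t_r^i\gamma+o(\gamma),\qquad \mathbb E_i[N]=c_i\gamma+o(\gamma).$$
If the single-sample LLRs have finite variances, both remainders are $O(\sqrt\gamma)$.

**(ii)** The optimal mean sample size is
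$$N_s^*(\delta)=(V_s+o(1))\log\frac1\delta .$$

**(iii)** If $s=2H-2-q$ with $0\le q\le H-1$, there is an $s$-safe plan with
$$c_i\le T_i+\frac q\alpha\quad\text{for every }i.$$
Given the divergences as rational numbers, this plan and its recovery trees are computable in polynomial time. In particular, $2H-2$ stages suffice to attain (2) under all hypotheses simultaneously, and $V_s=\sum_i\pi_iT_i$ for all $s\ge2H-2$.

**(iv)** For every $H\ge2$, the ratio $V_{2H-3}/V_{2H-2}$ is unbounded over instances with a uniform prior.

*Proof.* We prove (i) directly. The other parts use Lemmas 1 and 2 and Proposition 1, stated below.

*Stages and error.* Throughout Step 1 we have $\mathcal U\subseteq A_v$. Thus (S2) supplies the recovery tree and bounds the number of stages by $s$. At termination, at most one hypothesis survives. An error under $i$ therefore requires that $i$ be discarded.

Fix $i$ and $j$. Let $Z$ be the running sum of the increments of $L_{ij}$ over a subset of the samples, where membership in the subset is decided before each sample is drawn. Then $e^{-Z}$ is a mean-one martingale under $\mathbb P_i$. Ville's inequality gives, for $x\geq0$,
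$$\mathbb P_i\big(\sup(-Z)\ge x\big)\le e^{-x},\qquad\text{and hence}\qquad \mathbb E_i[\sup(-Z)]\le1.\tag{5}$$
Taking $Z=L_{ij}$ shows that $i$ is discarded with probability at most $(H-1)e^{-\gamma}\le\delta$.

*Leaving the branch.* Let $\mathcal E$ be the event that $i$ is discarded, or that a pilot at a node of its branch selects the wrong child. Let $\theta<1$ be the largest Bhattacharyya coefficient between two distinct clusters of one action. Then
$$\mathbb P_i(\mathcal E)\le\delta+sH\theta^{\sqrt\gamma}=o(1/\gamma).$$
Outside $\mathcal E$, the algorithm follows the branch of $i$ to its leaf. Indeed, $i\in\mathcal U\subseteq C$ forces $C=C_{a_v}(i)$, and then $\mathcal U\subseteq A_w$ by (3).

*First passage.* There is a constant $\kappa$ with the following property. Whenever $D_a(i,j)>0$, repeated use of $a$ under $\mathbb P_i$ raises $L_{ij}$ by $x\ge0$ in mean time at most $\kappa(1+x)$. To see this, truncate the increments from above at a level that keeps their mean positive, and apply Wald's identity.

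Let $G_r$ be the event that stage $r$ occurs in Step 1 and the first $r$ pilots select the branch of $i$. Let $F_r$ be the event that stage $r$ occurs and $G_r$ fails. Then $F_r\subseteq\mathcal E$. Regard a recovery stage as a top-up with no pilot and no planned samples. Both events are then determined before the top-up of stage $r$ begins.

*Stage length on $F_r$.* A top-up with action $a$ ends no later than the time by which every $L_{ij}$ with $j\notin C_a(i)$ has reached $\gamma$. Its conditional mean length is at most $\kappa\sum_j(1+\gamma+(-L_{ij})^+)$, with the LLRs evaluated at its start. The pilot and planned samples number $O(\gamma)$. By (5),
$$\mathbb E_i[\tau_r\mathbf 1_{F_r}]\le O(\gamma)\,\mathbb P_i(\mathcal E)+\kappa H=O(1).$$

*Stage length on $G_r$.* The top-up ends no later than the time by which all $j\in A_v\setminus A_w$ are discarded. Each such $j$ has $D_{a_v}(i,j)>0$ by (3). At the start of the top-up, write $L_{ij}=Z_j+Z_j'$, where $Z_j$ collects the planned samples and $Z'_j$ collects the others.

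The planned samples along the branch of $i$ may be drawn in advance. On $G_r$, the variable $Z_j$ thus equals a sum of a deterministic number $O(\gamma)$ of independent increments. This sum has mean at least $\gamma$, because $j\notin A_w$. The law of large numbers in $L^1$ gives
$$\mathbb E_i[(\gamma-Z_j)^+\mathbf 1_{G_r}]=o(\gamma),$$
and the bound is $O(\sqrt\gamma)$ under finite variances. By (5), $(-Z_j')^+$ contributes at most $1$ in expectation. The first-passage bound, summed over $j$, shows that the top-up on $G_r$ contributes $o(\gamma)$ to the mean, or $O(\sqrt\gamma)$ under finite variances.

Adding the pilot and planned samples gives the upper bound on $\mathbb E_i[\tau_r]$. The lower bound holds because $\tau_r\ge t_r^i\gamma$ outside $\mathcal E$. Summing over $r\le s$ proves (i).

*Part (ii).* Apply (i) to a minimizer of (4). The matching lower bound is Lemma 1.

*Part (iii).* Use splitting actions with all weights $1/\alpha$ for $q$ levels, stopping earlier at singletons. At depth $r\le q$ we have $A_v=S_v$ and $|S_v|\le H-r$. On these levels, the left side of (S2) is at most $H-1\le s$.

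At each non-singleton node of depth $q$, attach the plan of Lemma 2 for the hypothesis set $S_v$. The result is safe for the budget $q+2(H-q)-2=s$. Restricting (1) to $S_v$ cannot increase its value, so $c_i\le q/\alpha+T_i$.

*Part (iv).* In Proposition 1, the ratio is at least $\beta/(H\alpha)$. Take exponential distributions $P$ and $Q$ with means $\mu>1$ and $1$. Then $\beta=\mu-1-\log\mu$ and $\alpha=\log\mu-1+1/\mu$, so $\beta/\alpha\to\infty$ as $\mu\to\infty$. ∎

The elimination algorithms of [10], [11], [12] use at most $H-1$ stages. By (ii), none of them can have a smaller coefficient than $V_{H-1}$ while keeping $p_e\le\delta$, whatever its clustering or action rule. Algorithm 1 attains that coefficient with the same budget. By (iii), each further stage removes $1/\alpha$ from the general upper bound, until only Chernoff's term remains.

We now state the supporting results. Their full proofs are in the Appendix.

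**Lemma 1 (Converse).** Every family of $s$-stage strategies with $p_e\le\delta$ satisfies $\sum_i\pi_i\mathbb E_i[N]\ge(V_s-o(1))\lambda$.

The proof couples the runs of a strategy under all hypotheses so that they form a random plan. A change of measure shows that this plan, suitably rescaled, is safe with probability tending to one.

**Lemma 2.** There is a $(2H-2)$-safe plan with $c_i=T_i$ for every $i$. For rational divergences, it and its recovery trees are computable in polynomial time.

Guessing, verifying, and recovering can each take about $H$ stages, so a direct count gives only $3H-3$. The proof orders the verification actions so that the three cannot all be long together.

The next result concerns the search for one anomalous process [15].

**Proposition 1.** Let the prior be uniform and let $\mathcal A=\mathcal H$. Suppose action $a$ has distribution $P$ under hypothesis $a$ and distribution $Q$ otherwise, where
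$$0<\alpha=\mathcal D_{KL}(Q\Vert P)\le\beta=\mathcal D_{KL}(P\Vert Q)<\infty.$$
Then, for $0\le q\le H-1$,
$$V_{2H-2-q}=\frac{q(q+1)}{2H\alpha}+\frac1\beta\Big(1-\frac{\mathbf 1\{q=H-1\}}H\Big).\tag{6}$$

The Average Bayes Risk (ABR) of [11] is $\frac{\delta}{H^2}\mathbb E[N]+p_e$. That paper shows that the ABR of its algorithm vanishes. Theorem 1 gives the optimal rate and its constant.

**Corollary 1 (Asymptotic Optimality).** The least ABR of an $s$-stage strategy is $(V_s+o(1))\frac{\delta}{H^2}\log\frac1\delta$, and Algorithm 1 with an optimal plan attains it. For $s\ge2H-2$, the same expression gives the least ABR of all strategies.

*Proof.* Part (i) gives the upper bound. A strategy with a smaller ABR has $p_e=O(\delta\lambda)$, so $\log(1/p_e)\ge(1-o(1))\lambda$. Apply Lemma 1, or (2) when stages are unlimited. ∎

**Corollary 2.** Let $x\in\mathbb R^H$. Randomized $s$-stage strategies with error at most $\delta$ under every hypothesis can achieve $\limsup_{\delta\to0}\mathbb E_i[N]/\lambda\le x_i$ for all $i$ if and only if $x$ dominates a convex combination of cost vectors of $s$-safe plans.

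*Proof.* For sufficiency, draw a plan at random and run Algorithm 1. For necessity, the dominating vectors form the sum of a compact convex set and the nonnegative orthant. A point $x$ outside this sum is strictly separated from it by a nonnegative vector. Perturbing and normalizing that vector gives a positive prior with $\sum_i\pi_ix_i<V_s$. By Lemma 1, $x$ is not achievable. ∎

## V. Numerical Results

The table evaluates (6) for $H=16$. Each entry is $V_s$ divided by Chernoff's coefficient $1/\beta$. The entries are limiting ratios as $\delta\to0$ and involve no simulation.

| Stage budget $s$ | 15 | 20 | 25 | 29 | $\ge30$ |
|---|---|---|---|---|---|
| Normal, equal variances | 8.44 | 4.44 | 1.94 | 1.06 | 1 |
| Exponential, means 3 ($P$) and 0.5 ($Q$) | 26.04 | 12.51 | 4.14 | 1.21 | 1 |

The first column is a lower bound for every algorithm that has $p_e\le\delta$ and discards a hypothesis in each stage. For normal samples and general $H$, that ratio is $(H-1)/2+(H-1)/H$. Thus a factor linear in $H$, as in [11], is unavoidable with $H-1$ stages. Doubling the budget removes it in this model.

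## Appendix: Miscellaneous Proofs

### A. Proof of Lemma 1

We may assume that the strategy stops almost surely under every hypothesis. Its error probability under each hypothesis is at most $\delta/\pi_{\min}$. In this proof, a stage is a maximal run of one action.

**Coupling.** Put all of the strategy's randomization in an initial seed. For every $r\le s$, action $a$, and cluster $C$ of $a$, draw an independent i.i.d. sequence with the distribution of that cluster. In *run $i$*, when stage $r$ uses action $a$, its samples are read from the sequence indexed by $(r,a,C_a(i))$. Run $i$ has law $\mathbb P_i$. Let $N_i$ be its length.

As long as the actions used so far put $i$ and $j$ in the same cluster, their runs see the same data. They therefore have the same stage lengths, and the same next action or final decision. Hence the $H$ runs form a plan whose weights are the stage lengths.

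If all runs answer correctly, this plan is a decision tree for $\mathcal H$. For $s<h(\mathcal H)$, some run must therefore fail. This gives the bound $p_e\ge\pi_{\min}$ stated in Section II.

**Too few remaining stages force an error.** Consider a history $x$, including the seed, at which stage $r$ is about to start with action $a$. Let $\epsilon_j(x)$ be the probability that the continuation from $x$ under hypothesis $j$ fails to declare $j$. If $U$ lies in one cluster of $a$ and $h(U)>s-r$, then
$$\sum_{j\in U}\epsilon_j(x)\ge1.\tag{7}$$
Indeed, couple the continuations for $j\in U$ as above. They coincide throughout stage $r$. If all were correct, their later stages would form a decision tree for $U$ of depth at most $s-r$. So at least one fails in every realization.

**Change of measure.** Fix $\eta\in(0,1/2)$ and $i$. At any time, let
$$\widehat A=\{j:L_{ij}\le(1-\eta)\lambda\}.$$
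Let $E_r$ be the event that stage $r$ starts and, at that moment, some cluster $C$ of its action has $h(\widehat A\cap C)>s-r$. By (7),
$$\frac{H\delta}{\pi_{\min}}\ge\sum_j\mathbb E_j[\mathbf 1_{E_r}\epsilon_j]=\mathbb E_i\Big[\mathbf 1_{E_r}\sum_je^{-L_{ij}}\epsilon_j\Big]\ge\delta^{1-\eta}\,\mathbb P_i(E_r).$$
Thus $\mathbb P_i(E_r)\to0$. Similarly, for $j\ne i$,
$$\mathbb P_i(\text{declare }i,\ j\in\widehat A\text{ at termination})\le\delta^{-(1-\eta)}\,\mathbb P_j(\text{declare }i)\le\frac{\delta^\eta}{\pi_{\min}}.$$
With probability tending to one, therefore, every run $i$ avoids all the events $E_r$ and ends with $\widehat A=\{i\}$.

**The random plan is safe.** Put $M=V_s/\pi_{\min}$. By (A1), the LLR increments are integrable. Apply the strong law to the finitely many sequences in the coupling. With probability tending to one, every partial LLR sum of at most $M\lambda$ terms is within $\eta\lambda/s$ of its mean.

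Suppose that this event and the previous one both hold. If some $N_i>M\lambda$, then $\sum_i\pi_iN_i\ge V_s\lambda$.

Otherwise, divide all weights of the random plan by $(1-2\eta)\lambda$. If $j$ is alive at a node on the branch of $i$, then at the corresponding time in run $i$,
$$L_{ij}\le(1-2\eta)\lambda+\eta\lambda=(1-\eta)\lambda.$$
Each alive set is thus contained in the corresponding $\widehat A$. Since $h$ is monotone, the rescaled plan is $s$-safe.

In both cases $\sum_i\pi_iN_i\ge(1-2\eta)V_s\lambda$. Take expectations, let $\delta\to0$, and then let $\eta\to0$. ∎

### B. Proof of Lemma 2

Write $n=H-1$, so that the budget is $2n$.

**Step 1: Optimal allocations.** For each $i$, choose an optimal vertex $(t_a^i)_{a\in\mathcal A}$ of (1), and let $B_i$ be its support. When $i$ is fixed, write $d_a=D_a(i,\cdot)$. This function is constant on each cluster of $a$ and vanishes exactly on $C_a(i)$.

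At a vertex, the functions $d_a$, $a\in B_i$, are linearly independent, even when restricted to the hypotheses whose constraints are tight. Hence $|B_i|\le n$.

Call $i$ *full* if $|B_i|=n$. For a full $i$, all constraints are tight, and the $d_a$ span the functions on $\mathcal H$ that vanish at $i$. In particular, every pair of hypotheses is then split by some action in $B_i$.

**Step 2: A greedy tree.** Let $\operatorname{cut}_a(U)=\min_C|U\setminus C|$, where $C$ ranges over the clusters of $a$. This quantity is monotone in $U$.

Start with $U_0=\mathcal H$. While $|U_{l-1}|\ge2$, choose an action $g_l$ maximizing $\operatorname{cut}_a(U_{l-1})$, and let $n_l$ be the maximum. Let $U_l$ be a largest part into which $g_l$ divides $U_{l-1}$. Call the other parts *side parts*, and let $b_l$ be their largest size. Complete each side part to a decision tree using arbitrary splitting actions.

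By monotonicity, $n_1\ge n_2\ge\dots\ge1$. Let $k$ be the number of indices with $n_l\ge2$, and set
$$R=U_k,\qquad K=\mathcal H\setminus R,\qquad \rho=|R|,$$
$$\sigma=k+\rho-1,\qquad b=\max_{l\le k}(l+b_l-1),$$
with $b=0$ if $k=0$. Then $|K|\ge2k$ and $k\le b$. Every action has $\operatorname{cut}_a(R)\le1$, and the chain ends at the singleton $U_\sigma$. The depth $e_i$ of the leaf of $i$ is at most $b$ for $i\in K$, and at most $\sigma$ for $i\in R$.

For $l\le k$,
$$H=\sum_{u<l}n_u+n_l+|U_l|\ge2(l-1)+2b_l,\tag{8}$$
$$H-\sigma=1+\sum_{u\le k}(n_u-1)\ge l+b_l-1.\tag{9}$$
Therefore $b\le H/2$ and $b\le H-\sigma$. Following $g_1,\dots,g_k$ and finishing with arbitrary splitting actions gives, for every $W\subseteq\mathcal H$,
$$h(W)\le\max\{b,\ k+|W\cap R|-1\}.\tag{10}$$

**Step 3: The plan.** Give all edges of the greedy tree weight zero. Below the leaf of $i$, append the actions of $B_i$ in an order $a_1,\dots,a_m$ to be chosen, with weights $t^i_a$. Then (S1) holds and $c_i=T_i$. At internal nodes of the greedy tree, (S2) holds because $r\le n$ and $h\le n$.

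Just before $a_r$, the alive set is contained in
$$W_r=\{i\}\cup\{j:\ d_{a_l}(j)>0\text{ for some }l\ge r\}.$$
Let $y_r=\max_Ch(W_r\cap C)$, taken over the clusters of $a_r$. It suffices to ensure
$$e_i+r+y_r\le2n\qquad(1\le r\le m).\tag{11}$$
Since $W_m\cap C_{a_m}(i)=\{i\}$, only clusters that exclude $i$ matter for $y_m$.

**Step 4: The case $\sigma\le H/2$.** Here $e_i,y_r\le\lfloor H/2\rfloor$. Thus (11) holds in any order unless $H=2p$ is even, $i$ is full, and $r=n$.

In that situation we need an action of $B_i$ for which every cluster $C\not\ni i$ has $h(C)\le p-1$. We place that action last. Recall that $B_i$ splits every pair.

Suppose $b\le p-1$. Choose an action that splits $R$, or any action of $B_i$ if $\rho=1$. Then (10) gives the bound.

Suppose instead that $b=p$, attained at index $l$. Equality holds in (8). Hence $n_u=2$ for $u<l$, and $g_l$ divides $U_{l-1}$ into two parts $X,Y$ of equal size $n_l\geq2$.

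*If $l=1$*, choose an action that splits the half not containing $i$. A cluster $C\not\ni i$ then has at most $p-1$ elements in each half. Starting with $g_1$ gives $h(C)\le1+(p-2)$.

*If $l\ge2$*, then $n_1=2$. So $|X|=|Y|=2$, $l=p-1$, and every action has a cluster of size at least $H-2$. For $u<l$, that cluster of $g_u$ must be the complement of the pair $K_u=U_{u-1}\setminus U_u$. For $g_l$ it is the complement of $X$ or of $Y$. Name the parts so that it is the complement of $X$, and put $K_l=X$. The pairs $K_1,\dots,K_{p-1},Y$ partition $\mathcal H$.

Choose an action that splits $K_1$ if $i\in Y$, and one that splits $Y$ otherwise. A cluster $C\not\ni i$ then has at most one element in $Y$ and at most one element in some $K_u$. Apply $g_1,\dots,g_{p-1}$ with $g_u$ moved to the end. Landing in an earlier pair requires at most one more action, and after $g_u$ at most one candidate remains. Hence $h(C)\le p-1$.

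**Step 5: The case $\sigma>H/2$.** Now $b\le\sigma-1$, and $H\ge2k+\rho$ forces $\rho\ge3$. An action that splits $R$ therefore separates a unique element from the rest of $R$, which lies in one cluster. We say that it *isolates* that element. By (10), every cluster $C$ of every action satisfies
$$h(C)\le\sigma,\qquad\text{and}\qquad h(C)\le\sigma-1\ \text{ if the action splits }R.\tag{12}$$

For $i\in K$ we have $e_i\le H-\sigma$, so (11) holds for $r\le n-1$. If $i$ is full, put an action that splits $R$ last. Then (11) also holds for $r=n$.

For $i\in R$, order $B_i$ as follows. First come the actions that do not split $R$, and then those that isolate $i$. The remaining actions are grouped by the element they isolate, say $j_1,j_2,\dots$, with the groups in any order. We claim that
$$r+|W_r\cap C\cap R|\le H\quad\text{for every cluster }C\text{ of }a_r.\tag{13}$$

*If $a_r$ does not split $R$*, the first $r$ functions vanish on $R$. Independence gives $r\le|K|$, and (13) follows.

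*If $a_r$ isolates $i$*, the first $r$ functions vanish at $i$ and are constant on $R\setminus\{i\}$. Hence $r\le|K|+1$, while $|C\cap R|\le\rho-1$.

*If $a_r$ isolates $j_u$*, then $j_1,\dots,j_{u-1}\notin W_r$, so $|W_r\cap C\cap R|\le\rho-u$. It remains to show that $r\le|K|+u$. Put $R'=R\setminus\{i,j_1,\dots,j_u\}$. If $R'$ is empty, then $|K|+u=n\ge r$.

Otherwise, the first $r$ functions lie in the space of functions that vanish at $i$ and are constant on $R'$. This space has dimension $|K|+u+1$. Suppose that $r$ equals this dimension. Then the indicator of $\mathcal H\setminus\{i\}$ is a linear combination of the first $r$ functions. By independence on the tight constraints, this combination is $\sum_at^i_ad_a$. Thus $r=m$ and all constraints are tight. However, for $j'\in R'$, every $a\in B_i$ now has $d_a(j_u)\ge d_a(j')$, strictly so for $a=a_r$. The constraints of $j_u$ and $j'$ cannot both be tight. This contradiction proves (13).

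Combining (10) and (13),
$$e_i+r+y_r\le\max\{e_i+r+b,\ \sigma+k+H-1\}.$$
The second term equals $2k+\rho+H-2\le2n$. The first exceeds $2n$ only if
$$e_i=\sigma,\qquad r=n,\qquad b=H-\sigma.\tag{14}$$

Assume (14). Then $i$ is full and belongs to the last pair of the chain. Write $U_{\sigma-1}=\{i,i'\}$ and $U_{\sigma-2}=\{i,i',j\}\subseteq R$. We need $y_n\le n-\sigma=b-1$.

Since $b=H-\sigma\ge1$, we have $k\ge1$. Equality in (9) gives $n_1\le b$ and implies that $k=1$ or $n_1=2$. In both cases $\rho-1\ge n_1$. For $k=1$, this holds because $\rho=\sigma>H/2$ and $n_1=H-\rho$. For $n_1=2$, it holds because $\rho\ge3$.

Some action of $B_i$ isolates $j$. Otherwise, since $B_i$ splits $\{i',j\}$, one of its actions would isolate $i'$. Then $\sum_at_a^id_a(i')>\sum_at_a^id_a(j)$, contradicting tightness.

Put the group of $j$ last. Every cluster $C\not\ni i$ of $a_n$ is then contained in $K\cup\{j\}$. If $C$ is not a largest cluster of $a_n$, then $|C|\le n_1\le b$, so $h(C)\le b-1$ as required. If $C$ is a largest cluster, then
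$$n_1\ge H-|C|\ge\rho-1\ge n_1.$$
Hence $C=K\cup\{j\}$ and $\rho=n_1+1$. Whether $k=1$ or $n_1=2$, this gives $H=2\sigma-1$.

We have therefore established (11) for every hypothesis that is not *exceptional*. Here $i\in U_{\sigma-1}$ is exceptional if $H=2\sigma-1$, $i$ is full, and $B_i$ contains an action whose two clusters are $K\cup\{j\}$ and $R\setminus\{j\}$.

**Step 6: Exceptional hypotheses.** For an exceptional hypothesis, it suffices to move one of its $n$ actions, with its entire weight, into the greedy tree without increasing the depth. To see this, note that at least two of the $n$ actions split $R$, because they separate three elements of $R$ pairwise. One such action remains after the move, and we put it last. By (12), the left side of (S2) at the $n-1$ appended stages is at most
$$\max\{\sigma+(n-2)+\sigma,\ \sigma+(n-1)+(\sigma-1)\}=2n.$$

Suppose that only one element $i$ of $U_{\sigma-1}=\{i,i'\}$ is exceptional. Replace $g_\sigma$ by an action of $B_i$ that splits this pair. Move its weight to the edge leading to $\{i\}$, and leave the other edge at zero.

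Suppose that both are exceptional, with witnessing actions $a\in B_i$ and $a'\in B_{i'}$. Each of these actions puts $i$ and $i'$ in one cluster. Its divergence function is therefore the same for $i$ and $i'$, and is a positive multiple of the indicator of $K\cup\{j\}$. The two multiples are equal, since otherwise one of the optimal allocations could be improved by switching actions. We may thus take $a'=a$. By symmetry, assume $t_a^i\le t_a^{i'}$.

Replace $g_{\sigma-1}$ by $a$, which divides $\{i,i',j\}$ in the same way. Put weight $t_a^i$ on the edge leading to $\{i,i'\}$ and deduct it from both appended lists. This removes $a$ from the list of $i$. Keep $a$ in the list of $i'$ with its residual weight. Next, replace $g_\sigma$ by an action of $B_{i'}$ that splits $\{i,i'\}$, and move its weight to the edge leading to $\{i'\}$.

Each exceptional hypothesis now has $n-1$ appended actions. No cost has changed, and all other branches still have zero weight within the greedy tree. The plan is therefore $2n$-safe.

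The construction solves $H$ linear programs, builds one greedy tree, and sorts the supports. Every bound on $h$ above comes from an explicit decision tree. The plan and its recovery trees are thus computable in polynomial time. ∎

### C. Proof of Proposition 1

For $i\ne j$, the divergence $D_a(i,j)$ equals $\beta$ if $a=i$, equals $\alpha$ if $a=j$, and is zero otherwise. Also, $h(U)=(|U|-1)^+$. Put $s=2H-2-q$ and $x_u=(u+q-H)^+$ for $1\le u\le H$. Then $\sum_ux_u=q(q+1)/2$.

**Lower bound.** Take an $s$-safe plan and walk down from its root. Whenever $a_v\in S_v$ and $|S_v|\ge2$, list the hypothesis $a_v$ and move to the child carrying $S_v\setminus\{a_v\}$. If $a_v\notin S_v$, move to the only child. When one hypothesis remains, list it last.

Let $i$ be the $u$-th listed hypothesis. Its branch has at least $u-1$ edges, and none of the first $u-1$ uses action $i$. Let $A$ be the alive set after these edges.

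If that node is internal, its action has a cluster containing all but at most one element of $A$. Then (S2) gives $u+|A|-2\le s$, so $H-|A|\ge x_u$. If the node is a leaf, the same inequality follows from $|A|=1$.

Choose $x_u$ hypotheses outside $A$. For each chosen $j$, the branch of $i$ puts weight at least $1/\alpha$ on action $j$. If $x_u\le H-2$, there is also an unchosen $j'\ne i$. By (S1) and $\alpha\le\beta$, actions $i$ and $j'$ together carry weight at least $1/\beta$. Hence
$$c_i\ge \frac{x_u}\alpha+\frac1\beta,$$
where the last term is dropped only when $u=H$ and $q=H-1$. Averaging over $u$ gives the lower bound in (6).

**Upper bound.** Label the hypotheses $1,\dots,H$, and use action $u$ in stage $u$. The edge leading to $\{u\}$ has weight $1/\beta$ and ends at a leaf. The other edge, if present, has weight $1/\alpha$ when $u\ge H-q$ and weight zero otherwise. Omit stage $H$ when $q=H-1$.

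Exactly $H-x_u\ge2$ hypotheses are alive when stage $u$ begins, and $u$ is one of them. The left side of (S2) is therefore at most $u+H-x_u-2\le s$. Condition (S1) holds at every leaf, and the costs equal the lower bounds above. ∎
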